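\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\fa}{\mathfrak a}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Centralized Event-triggered Consensus on Unweighted Digraphs Takes $\exp(\Theta(\sqrt{m\log d}))$ Events in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many centralized events are needed to bring $m$ single-integrator agents with sampled Laplacian feedback to consensus on a known directed graph. For unweighted digraphs with a spanning tree and in-degrees at most $d$, where $3\le d\le m$ and $m$ is large, the worst-case answer for relative accuracy $\eps\le1/2$ is $\exp(\Theta(\sqrt{m\log d}))\log(1/\eps)$. The lower bound is proved first. It holds for every choice of triggering times. On strongly connected graphs it is then matched by a memoryless self-triggered rule under which the usual Lyapunov function never increases. On reducible graphs it is matched by a cyclic schedule, for which no monotonicity is claimed. Finally, an example shows that $d^{\Omega(m)}$ events are needed if the inter-event time is a continuous, scale-invariant and automorphism-invariant function of the state, as it is in several rules of Yi, Lu and Chen.
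\end{abstract}

\section{Introduction}
Laplacian feedback is the basic method for making a network of agents agree \cite{OM}. In its centralized event-triggered form, all agents sample their neighbors at common times $0=t_0<t_1<\cdots$ and hold their inputs in between:
\begin{equation}\label{sys}
\dot x(t)=Lx(t_k),\qquad t\in[t_k,t_{k+1}).
\end{equation}
The purpose of a triggering rule is to use few events. In \cite{DFJ}, following \cite{Tab}, such rules were designed for undirected graphs. In \cite{YLC}, Yi, Lu and Chen gave event-triggered, self-triggered and periodic rules for every digraph with a spanning tree, and compared their numbers of events by simulation. The typical guarantees in this literature are convergence and a positive minimum inter-event time; see the survey \cite{NGC}. They do not say how many events the best rule would use.

For undirected graphs the number is small. As shown in \cite{Kib,HJOV}, the nonzero eigenvalues can be cancelled one at a time, so $m-1$ events give exact consensus. This argument needs a real spectrum. Finite-time methods that store past values \cite{SH} change the protocol \eqref{sys}. In \cite{OT}, quadratic lower bounds are proved for classes of time-invariant iterations, and exponentially slow convergence is exhibited for the agreement algorithm on non-symmetric topologies. Neither bound allows freely chosen triggering times. To our knowledge, neither a superpolynomial lower bound for all rules nor a subexponential upper bound was known for \eqref{sys} on unweighted digraphs.

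In this paper we prove both. Let the graph be unweighted, with in-degrees at most $d$, where $3\le d\le m$ and $m$ is large, and let $0<\eps\le1/2$. Rules may depend on the graph.

Firstly, we construct a strongly connected graph on which every sequence of triggering times needs $\exp(\Omega(\sqrt{m\log d}))\log(1/\eps)$ events (Theorem~\ref{lower}). Secondly, for every strongly connected graph we give a self-triggered rule that uses $\exp(O(\sqrt{m\log d}))\log(1/\eps)$ events (Theorem~\ref{upper}). Thirdly, we extend this count, though not the monotonicity of the Lyapunov function, to all graphs with a spanning tree (Theorem~\ref{red}). Finally, we show that the rule which performs best in the strongly connected example of \cite{YLC} needs $d^{\Theta(m)}\log(1/\eps)$ events in the worst case when it waits as long as it may (Proposition~\ref{cont} and Remark~\ref{theirs}). From any given state, our self-triggered rule waits no longer than that one. The saving comes from triggering earlier at the right moments.

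The square root has a simple origin. A nonreal eigenvalue cannot be cancelled by a real inter-event time, and a long interval excites all faster modes. So $K$ well separated oscillating time scales cost $e^{\Omega(K)}$ events. On the other hand, the logarithms of $K$ geometric time scales add up to order $K^2$, and the matrix-tree theorem limits this sum to $O(m\log d)$. The main difficulty in the upper bound is that non-normality and nearly imaginary eigenvalues might cost a power of $m$ at each scale. We show that their total cost over all scales is only $\exp(O(\sqrt{m\log d}))$.

Some ingredients are borrowed. Stabilizing long Euler steps by nested short ones is known from stiff integration \cite{GK,EJL}, and the exponential cost of particular nested integrators in the number of scales is noted in \cite{LE}. Chains with resets are the standard examples of slow directed walks. The selection of agents in Lemma~\ref{slow} is a maximal-volume argument \cite{GT}, related to the well distributed subsets of \cite{AG}.

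Section 2 collects definitions and lemmas. Section 3 proves the lower bound and Section 4 gives the matching rules. Section 5 contains two examples, and Section 6 concludes.

\section{Preliminaries}
Let $\mathcal G$ be a digraph on $m\ge2$ agents with weights $a_{ij}\ge0$, $a_{ii}=0$. Agent $i$ \emph{listens to} $j$ if $a_{ij}>0$, and its in-degree is $\sum_ja_{ij}$. The graph is \emph{unweighted} if all $a_{ij}\in\{0,1\}$. With the sign convention of \cite{YLC}, $(Lx)_i=\sum_ja_{ij}(x_j-x_i)$. In a \emph{spanning tree} with root $r$, each agent other than $r$ selects one agent that it listens to, and no cycle is formed. The weight of the tree is the product of the selected weights.

\begin{definition}
$\mathfrak G(m,d)$ is the class of digraphs on $m$ agents that have in-degrees at most $d$ and contain a spanning tree whose links all have weight at least $1$. We write $S=m\ln(2d)$.
\end{definition}

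Since $d\ge1$, we have $S\ge m\ln2$, and hence $\ln m\le\sqrt S$ and $\ln 64\le4\sqrt S$.

\begin{definition}
Let $\osc x=\max_ix_i-\min_ix_i$. System \eqref{sys} is in \emph{$\eps$-consensus after $N$ events} if $\osc x(t_N)\le\eps\osc x(0)$. Throughout, $0<\eps\le1/2$.
\end{definition}

The next two lemmas are classical \cite{Cha,BP}.

\begin{lemma}\label{tree}
The determinant of $-L$ with row and column $r$ deleted is the total weight $\tau_r$ of the spanning trees with root $r$. If $\mathcal G$ has a spanning tree, then zero is an algebraically simple eigenvalue, the other eigenvalues of $-L$ have product $\sum_i\tau_i$, and the vector with entries $\xi_r=\tau_r/\sum_i\tau_i$ satisfies $\xi^\top L=0$.
\end{lemma}

\begin{lemma}\label{Mmat}
If $\mathcal G$ is strongly connected, every proper principal submatrix of $-L$ has a positive determinant and an entrywise nonnegative inverse.
\end{lemma}

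For a matrix or operator $M$, let $\re M=(M+M^*)/2$. If a sesquilinear form $\fa$ has matrix $M$ and $\re M$ is positive definite, put
\[
\nu(\fa)=\frac{|\det M|}{\det\re M}.
\]
This number does not depend on the basis. It measures how far $\fa$ is from being Hermitian. Part (a) below is the familiar sector condition obtained from a cycle decomposition; see for instance \cite{KLO}.

\begin{lemma}\label{bal}
Let $c_{ij}\ge0$, $1\le i,j\le r$, satisfy $\sum_jc_{ij}=\sum_jc_{ji}$ for all $i$. For $f,g\in\C^r$ put
\[
\fa(f,g)=\sum_{i,j}c_{ij}(f_i-f_j)\bar g_i,\qquad H(f)=\re\fa(f,f)=\tfrac12\sum_{i,j}c_{ij}|f_i-f_j|^2 .
\]
\textup{(a)} $|\fa(f,g)|\le2r\sqrt{H(f)H(g)}$.

\noindent\textup{(b)} If $H$ is positive definite on $\C^r/\C\one$, then $\nu(\fa|_W)\le2^{r-1}$ for every subspace $W$ of $\C^r/\C\one$.
\end{lemma}

\begin{proof}
The form does not change when a constant is added to either argument.

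(a) The weights are a nonnegative combination of directed cycles of length at most $r$. For a single cycle, subtract from $g$ its value at one vertex. Then $|\fa(f,g)|\le(\sum|f_i-f_j|)(\sum|g_i-g_j|)\le2r\sqrt{H(f)H(g)}$, where the sums run over the links of the cycle. Now sum over the cycles and apply the Cauchy--Schwarz inequality.

(b) Extend an $H$-orthonormal basis of $W$ to one of the whole quotient. The matrix of $\fa$ becomes $I+\mathrm iY$ with $Y$ Hermitian. Its singular values are at least $1$, and they dominate those of any submatrix. Hence $\nu(\fa|_W)\le\nu(\fa)$. Next, represent the quotient by the vectors that vanish at vertex $r$. By Lemma~\ref{tree}, the numerator and denominator of $\nu(\fa)$ are the total tree weights for $c_{ij}$ and for $(c_{ij}+c_{ji})/2\ge c_{ij}/2$, respectively. Every tree has $r-1$ links, so $\nu(\fa)\le2^{r-1}$.
\end{proof}

\noindent{\bf Notations}: $\one$ is the all-ones vector, $\Xi=\operatorname{diag}(\xi)$ and $h_k=t_{k+1}-t_k$. Empty products and determinants equal $1$. Implied constants are absolute unless stated otherwise.

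\section{Event-triggered control: a lower bound}
However the triggering times are selected, the solution of \eqref{sys} satisfies
\begin{equation}\label{poly}
x(t_N)=\pi(-L)x(0),\qquad\pi(z)=\prod_{k=0}^{N-1}(1-h_kz).
\end{equation}
We shall build a graph on whose spectrum no such polynomial of low degree is small.

\subsection{A block with a prescribed slow mode}
Fix $p\in\{2,3\}$ and integers $d_1,\dots,d_\ell\ge2$, with $\ell\ge2$ and $d_\ell=2$. Put $\omega=e^{2\pi\mathrm i/p}$, $D=d_1\cdots d_\ell$ and $b=\max_id_i-1$. A \emph{block} consists of one \emph{hub} and $p$ cyclically ordered copies of the agents $v_1,\dots,v_\ell,u_1,\dots,u_b$. They listen, with weight $1$, to the following agents and no others.
\begin{itemize}
\item Each $u_i$ listens to $v_1$ in its own copy.
\item For $i<\ell$, $v_i$ listens to $v_{i+1}$ and $u_1,\dots,u_{d_i-1}$ in its own copy.
\item Each $v_\ell$ listens to $u_1$ in the next copy and to one agent outside the block, called the \emph{exit} of the block.
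\item The hub listens to $u_1$ in every copy.
\end{itemize}
Agents outside the block may listen to its hub, but not to its other agents.

\begin{lemma}\label{block}
If $\mathcal G$ contains a block with $D\ge2^{24}$, then $-L$ has an eigenvalue $\lambda$ such that
\[
|E\lambda-(2-\omega)|<0.01\quad\text{for some }E\in[D,2D].
\]
It has an eigenvector $f$ that vanishes outside the $p$ copies, equals $\omega^c$ at the agents $u_i$ of copy $c$, and satisfies $\max_i|f_i|\le1.01$. If $p=2$, then $\lambda$ and $f$ are real.
\end{lemma}

\begin{proof}
Define polynomials $e_1=1$ and $e_{i+1}(\lambda)=(d_i-\lambda)e_i(\lambda)+1$. Explicitly,
\[
e_i(\lambda)=\sum_{r=1}^i\prod_{s=r}^{i-1}(d_s-\lambda).
\]
Put $E=e_{\ell+1}(0)$. Then $D\le E\le2D$, $\ell\le\log_2E$, and $e_i(0)\le E/2$ for $i\le\ell$. For $|\lambda|\le4/E$ and $i\le\ell+1$,
\begin{equation}\label{rel}
|e_i(\lambda)-e_i(0)|\le\big((1+2/E)^\ell-1\big)e_i(0)\le10^{-3}e_i(0).
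\end{equation}
On the circle $|E\lambda-(2-\omega)|=0.01$ this gives $|\lambda e_{\ell+1}(\lambda)-E\lambda|\le0.004$. By Rouch\'e's theorem, the equation
\begin{equation}\label{root}
\lambda e_{\ell+1}(\lambda)=2-\omega
\end{equation}
has exactly one root inside the circle. For $p=2$, uniqueness forces the root to be real.

In copy $c$ set $f(u_i)=\omega^c$ and $f(v_i)=\omega^c(1-\lambda e_i(\lambda))$, and set $f=0$ elsewhere. The equation $-Lf=\lambda f$ holds at $u_i$ because $e_1=1$. At $v_i$, use the identity
\[
(d_i-\lambda)(1-\lambda e_i)=d_i-\lambda e_{i+1}.
\]
For $i<\ell$ the right side is $(1-\lambda e_{i+1})+(d_i-1)$, and for $i=\ell$ it is $\omega$ by \eqref{root}. After multiplication by $\omega^c$, this is in both cases the sum of $f$ over the agents that $v_i$ listens to, as required. At the hub the equation holds because $\sum_c\omega^c=0$. At every other agent it is trivial.

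Finally, let $\theta=e_i(0)/E\in[0,1/2]$. By \eqref{rel}, $1-\lambda e_i(\lambda)$ is within $0.01$ of $1-\theta(2-\omega)=(1-2\theta)+\theta\omega$, which has modulus at most $1$.
\end{proof}

\subsection{Arbitrary triggering times}
Let $Q=2^{24}$. Take $K$ blocks with $p=3$, the $j$-th having $D=Q^j$. Since $2-\omega=(5-\mathrm i\sqrt3)/2$, Lemma~\ref{block} gives eigenvalues with
\begin{equation}\label{scales}
Q^{-j}\le|\lambda_j|\le3Q^{-j},\qquad|\im\lambda_j|\ge0.3|\lambda_j|,\qquad j=1,\dots,K.
\end{equation}
The following inequality says that progress on a slow mode is paid for on the faster ones.

\begin{lemma}\label{dual}
Under \eqref{scales}, $\sum_{j=1}^K2^j\ln|1-h\lambda_j|\ge-16$ for every real $h$.
\end{lemma}

\begin{proof}
Let $J\ge1$ be the least integer with $|h|\le Q^J$. For all $j$ we have $|1-h\lambda_j|\ge|\im\lambda_j|/|\lambda_j|>e^{-2}$. For $j>J$ we have $|h\lambda_j|\le3Q^{J-j}\le1/2$, so $\ln|1-h\lambda_j|\ge-6Q^{J-j}$. The terms with $j\ge J-1$ therefore add up to at least
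\[
-2\cdot2^{J-1}-2\cdot2^J-6\cdot2^J\sum_{r\ge1}(2/Q)^r\ge-2^{J+2}.
\]
This settles the case $J\le2$. For $1\le j\le J-2$ we have $\ln|1-h\lambda_j|\ge\ln(Q-1)>16$. If $3\le J\le K+2$, the term $j=J-2$ alone exceeds $2^{J+2}$, so the sum is positive. If $J>K+2$, every term is positive.
\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $m_0$ such that for all $m\ge m_0$ and $3\le d\le m$ there are a strongly connected unweighted graph in $\mathfrak G(m,d)$ and an initial state with the following property. For all $\eps\in(0,1/2]$ and all triggering times, $\eps$-consensus after $N$ events implies
\[
N\ge2^{\sqrt{m\log_2d}/30-6}\,\ln(1/\eps).
\]
\end{theorem}

\begin{proof}
(1) We first fit the blocks into $m$ agents. Let $a=\lfloor\log_2\min\{d,m^{1/3}\}\rfloor\ge1$ and $K=\lfloor\sqrt{ma}/12\rfloor$. Since $d\le m$, we have $a\ge\frac16\log_2d$, and so $K\ge\sqrt{m\log_2d}/30-1$.

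For block $j$, write $Q^j/2$ as a product of $\lceil(24j-1)/a\rceil$ powers of two in $[2,2^a]$, and take these as $d_1,\dots,d_{\ell-1}$. The $K$ blocks contain at most
\[
K\big(3(24K/a+2+m^{1/3})+1\big)\le m/2+O(m^{5/6}\sqrt{\log m})<m
\]
agents. For $j<K$, let the exit of block $j$ be the hub of block $j+1$. Arrange the unused agents in a path, each listening to the next. The first is the exit of block $K$, and the last listens to the hub of block $1$. The resulting graph is strongly connected and has in-degrees at most $d$.

(2) Let $x(0)=\sum_j\re f^{(j)}$, where $f^{(j)}$ are the eigenvectors of Lemma~\ref{block} and real parts are taken entrywise. Their supports are disjoint, so $\osc x(0)\le2.02$. By \eqref{poly}, the three numbers $\re(\pi(\lambda_j)\omega^c)$ occur among the entries of $x(t_N)$. An equilateral triangle of circumradius $1$ has width at least $3/2$ in every direction, so $\osc x(t_N)\ge\frac32|\pi(\lambda_j)|$. Thus $\eps$-consensus gives $|\pi(\lambda_j)|\le1.35\eps\le\sqrt\eps$ for all $j$. Summing Lemma~\ref{dual} over $h_0,\dots,h_{N-1}$ yields
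\[
-16N\le\sum_{j=1}^K2^j\ln|\pi(\lambda_j)|\le-2^{K-1}\ln(1/\eps).
\]
Hence $N\ge2^{K-5}\ln(1/\eps)$.
\end{proof}

\begin{remark}
The proof uses only that the $h_k$ are real. It covers rules with continuous monitoring, memory or randomness, and also a common time-varying gain of either sign. The initial state is not exceptional either. Pairing \eqref{poly} with left eigenvectors shows that, for $x(0)$ outside finitely many proper subspaces, $\eps$-consensus forces $|\pi(\lambda_j)|\le C(x(0))\eps$. The same bound then holds for all sufficiently small $\eps$.
\end{remark}

\section{Self-triggered control: matching rules}
\subsection{Asymmetric and irreducible topology}
Let $\mathcal G\in\mathfrak G(m,d)$ be strongly connected. In this subsection, norms, adjoints and orthogonality refer to $\langle f,g\rangle=\sum_i\xi_if_i\bar g_i$. The quantity $\xi^\top x$ is conserved. We use the Lyapunov function of \cite{YLC},
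\[
V(t)=\tfrac12\|\tilde x(t)\|^2,\qquad\tilde x=x-(\xi^\top x)\one\in\mathcal X:=\{f\in\C^m:\xi^\top f=0\}.
\]
Put $A=-L/(2d)$. Then $\fa(f,g)=\langle Af,g\rangle$ is the form of Lemma~\ref{bal} with $c_{ij}=\xi_ia_{ij}/(2d)$. As $\sum_ja_{ij}/(2d)\le1/2$, the Cauchy--Schwarz inequality gives $\|Af\|^2\le H(f)$.

Let $B$ be the inverse of $A$ on $\mathcal X$, and let $Z=\re B$. Then $\langle Zy,y\rangle=H(By)\ge\|y\|^2$. Together with Lemma~\ref{tree}, this shows that the eigenvalues of $B$, which are the time scales of the network, satisfy
\begin{equation}\label{budget}
|\mu_1|\ge\cdots\ge|\mu_{m-1}|\ge1,\qquad\sum_l\ln|\mu_l|\le S.
\end{equation}
Choose an orthonormal Schur basis $\phi_1,\dots,\phi_{m-1}$ in this order. Thus $W_i=\operatorname{span}(\phi_1,\dots,\phi_i)$ is invariant under $A$ and $B$, and $\langle B\phi_l,\phi_l\rangle=\mu_l$.

Lemma~\ref{bal} bounds $\nu(\fa)$ by $2^{m-1}$, which is too weak for us. We first show that the slow modes behave like those of a network with only $\lceil\sqrt S\rceil$ agents.

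\begin{lemma}\label{slow}
Let $K=\lceil\sqrt S\rceil$, $T=64m^6e^{\sqrt S}$ and $q=\#\{l:|\mu_l|>T\}$. Let $Z_q$ be the compression of $Z$ to $W_q$. Then $q\le K-1$ and
\[
\frac{|\mu_1\cdots\mu_q|}{\det Z_q}\le6^{K-1}.
\]
\end{lemma}

\begin{proof}
(1) We split the agents into a set $R$ of size $r$, $1\le r\le K$, and its complement $F$, so that $G=(A_{FF})^{-1}$ satisfies $\tr G\le me^{\sqrt S}$.

If $K\ge m$, take $F=\emptyset$. Otherwise let $\Delta_r>0$ be the largest principal minor of $A$ of order $m-r$. Lemma~\ref{tree} gives $\Delta_1\ge e^{-S}$. The absolute row sums of $A$ are at most $1$, so $\Delta_{K+1}\le1$. Hence $\Delta_{r+1}\le e^{S/K}\Delta_r$ for some $r\le K$. Choose $F$ attaining $\Delta_r$. By Cramer's rule, every diagonal entry of $G$ is at most $\Delta_{r+1}/\Delta_r\le e^{\sqrt S}$.

(2) For $f\in\C^m$, let $u_f$ equal $G(Af)_F$ on $F$ and $0$ on $R$. We show that $u_f$ is negligible when $f\in W_q$.

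For $v\in\C^F$, the number $\re\langle Gv,v\rangle$ is the value of $H$ at $Gv$ extended by zero. So $\re G$ is positive semidefinite, and its norm is at most its trace. Therefore
\[
H(u_f)\le me^{\sqrt S}\|Af\|^2.
\]
On $W_q$, the positive form $H$ has trace $\sum_{l\le q}\re(1/\mu_l)\le m/T$. If $f\in W_q$, then $Af\in W_q$, and Lemma~\ref{bal}(a) gives
\[
\|Af\|^2=\fa(f,Af)\le2m\sqrt{H(f)}\,\sqrt{m/T}\,\|Af\|.
\]
Thus $\|Af\|^2\le4m^3H(f)/T$ and $H(u_f)\le H(f)/(16m^2)$. Using Lemma~\ref{bal}(a) again,
\begin{equation}\label{small}
|\fa(u_f,g)|\le\tfrac12\sqrt{H(f)H(g)},\qquad f,g\in W_q.
\end{equation}

(3) Let $\tilde A=A_{RR}-A_{RF}GA_{FR}$. The vector $A(f-u_f)$ vanishes on $F$ and equals $\tilde Af_R$ on $R$. So for all $f,g\in\C^m$,
\[
\fa(f-u_f,g)=\sum_{i\in R}\xi_i(\tilde Af_R)_i\bar g_i=:\tilde\fa(f_R,g_R).
\]
The off-diagonal entries of $\tilde A$ are nonpositive by Lemma~\ref{Mmat}. Taking $f=\one$ or $g=\one$ shows that $\tilde A\one=0$ and $\xi_R^\top\tilde A=0$. Hence $\tilde\fa$ is a form as in Lemma~\ref{bal}, on $r$ vertices. Also $\re\tilde\fa(f_R,f_R)=H(f-u_f)$, which is positive unless $f_R$ is constant.

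In an $H$-orthonormal basis of $W_q$, the form $\fa$ has matrix $M=I+\mathrm iY$ with $Y$ Hermitian. By \eqref{small}, the form $\tilde\fa(f_R,g_R)$ has a matrix $M'$ with $\|M-M'\|_2\le1/2$. So $\frac12I\le\re M'\le\frac32I$. In particular, $f\mapsto f_R$ embeds $W_q$ in $\C^R/\C\one$, and $q\le r-1$. Since $\|M^{-1}\|_2\le1$, we have $|\det M'|\ge2^{-q}|\det M|$. Lemma~\ref{bal}(b) now gives
\[
\nu(\fa|_{W_q})=|\det M|\le2^q\cdot2^{r-1}\det\re M'\le6^{K-1}.
\]
Finally, if $A_q$ and $B_q$ are the restrictions to $W_q$, then $Z_q=B_q^*(\re A_q)B_q$. Hence $\nu(\fa|_{W_q})=|\det B_q|/\det Z_q$.
\end{proof}

Next we group the modes into levels. Let $P_i$ be the orthogonal projection of $\mathcal X$ onto the complement of $W_i$. By invariance, $P_iB=P_iBP_i$. For $0\le i\le m-1$ define
\[
b_i=2\sum_{l>i}|\mu_l|,\qquad z_i=\min\{\langle Zy,y\rangle:y\in W_i,\ \|y\|=1\},\qquad z_0=\infty.
\]
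For $l<l'$, triangularity and the positivity of $Z$ give $|\langle B\phi_{l'},\phi_l\rangle|=2|\langle Z\phi_{l'},\phi_l\rangle|\le2\sqrt{|\mu_l\mu_{l'}|}$. Bounding the operator norm by the Frobenius norm, we get $\|P_iB\|\le b_i$.

Call $i$ a \emph{cut} if $b_i\le z_i$. The indices $0$ and $m-1$ are cuts. At any other cut, $2|\mu_{i+1}|\le b_i\le z_i\le|\mu_i|$. So at a cut, $W_i$ is a spectral subspace closed under conjugation, and $P_i$ is real and independent of the Schur basis. List the cuts as $m-1=i_0>i_1>\cdots>i_n=0$, and put
\[
\Pi_j=P_{i_j}\quad(0\le j\le n),\qquad s_j=z_{i_{j-1}},\quad\beta_j=b_{i_j}\quad(1\le j\le n),\qquad\beta_0=1.
\]
The projections increase from $\Pi_0=0$ to $\Pi_n=I$. For $1\le j\le n$,
\begin{equation}\label{ladder}
\beta_{j-1}\le s_j\le|\mu_{i_{j-1}}|\le\beta_j/2,\qquad\|\Pi_jB\|\le\beta_j,\qquad\langle Zy,y\rangle\ge s_j\|y\|^2\ \text{ on }\ker\Pi_{j-1}.
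\end{equation}
Level $j$ will use intervals proportional to $s_j$, and $\beta_j$ bounds the time scale that it has to damp. Put $\theta_j=4\ln(\beta_j/\beta_{j-1})\ge4\ln2$.

\begin{lemma}\label{levels}
We have $n\le3\sqrt S$, $\ \prod_{j=1}^n\theta_j\le e^{5\sqrt S}$ and $\ \prod_{j=1}^n(\beta_j/s_j)\le e^{26\sqrt S}$.
\end{lemma}

\begin{proof}
(1) For $1\le j<n$ we have $\beta_j\le|\mu_{i_j}|$, and $\beta_n\le2me^S\le e^{2S}$. By \eqref{budget},
\[
\sum_{j=1}^n(n+1-j)\theta_j=4\sum_{j=1}^n\ln\beta_j\le12S.
\]
The left side is at least $2n^2\ln2$, so $n\le3\sqrt S$. The arithmetic--geometric mean inequality gives
\[
\prod_j\theta_j\le\frac{(12S/n)^n}{n!}\le\Big(\frac{6\sqrt S}{n}\Big)^{2n}\le e^{12\sqrt S/e}\le e^{5\sqrt S}.
\]

(2) The sum $\sum_j\ln(\beta_j/s_j)$ is the measure, with respect to $dt/t$, of the disjoint union of the intervals $(s_j,\beta_j)\subset(1,\infty)$. For $t$ in this union, no index $i$ satisfies $b_i\le t\le z_i$. Indeed, such an index would be a cut, while for $t\in(s_j,\beta_j)$ every cut has $z_i\le s_j$ or $b_i\ge\beta_j$. Apply this to $i(t)=\#\{l:|\mu_l|>t\}$. The union is then covered by $(1,mT]$ and the two sets
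\[
J_1=\{t>mT:b_{i(t)}>t\},\qquad J_2=\{t>mT:z_{i(t)}<t\}.
\]
With $K,T,q$ as in Lemma~\ref{slow}, the first set satisfies
\[
\int_{J_1}\frac{dt}t\le\int_{mT}^\infty\frac{b_{i(t)}}{t^2}\,dt=2\sum_l\frac{|\mu_l|}{\max\{mT,|\mu_l|\}}\le2q+2\le2K.
\]
For the second set, consider
\[
\Psi(t)=\tr\big(t(tI+Z_q)^{-1}\big)-\sum_{l\le q,\ |\mu_l|\le t}\frac t{t+|\mu_l|}.
\]
For a unit vector $v\in W_q$, Jensen's inequality gives $\langle t(tI+Z_q)^{-1}v,v\rangle\ge t/(t+\langle Zv,v\rangle)$. Evaluating the trace in the Schur basis shows that $\Psi\ge0$. If $t\in J_2$, then $1\le i(t)\le q$. Replace $\phi_1,\dots,\phi_{i(t)}$ by an orthonormal basis of $W_{i(t)}$ containing a vector that attains $z_{i(t)}$. This vector contributes at least $1/2$, so $\Psi(t)\ge1/2$ on $J_2$. Direct integration and Lemma~\ref{slow} give
\[
\int_0^\infty\Psi(t)\frac{dt}t=\ln\frac{2^q|\mu_1\cdots\mu_q|}{\det Z_q}\le K\ln12.
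\]
So $J_2$ has measure at most $5K$. The total is at most $\ln(mT)+7K\le12\sqrt S+14\sqrt S$.
\end{proof}

We can now state the rule. At time $t_k$, compute $y=Ax(t_k)$, which is a multiple of the control input, and set
\begin{equation}\label{rule}
j_k=\max\big\{j\in\{1,\dots,n\}:\|\Pi_{j-1}y\|\le\tfrac14\|\Pi_jy\|\big\},\qquad t_{k+1}=t_k+\frac{\gamma s_{j_k}}{8d}.
\end{equation}
The set contains $j=1$ because $\Pi_0=0$. We call $j_k$ the \emph{level} of the event. Let $\alpha>0$ be the minimum of $2dH(f)/\|f\|^2$ over nonzero $f\in\mathcal X$. It is the best constant for which continuous control $\dot x=Lx$ satisfies $\dot V\le-2\alpha V$.

\begin{theorem}\label{upper}
Let $\mathcal G\in\mathfrak G(m,d)$ be strongly connected and let $\gamma\in(0,1)$. Under rule \eqref{rule}, the following hold for every initial state.

\noindent\textup{(i)} If $x=x(t_k)$ is not a consensus state, then
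\begin{equation}\label{ylc}
\frac\gamma{8d}\le t_{k+1}-t_k\le\gamma\,\frac{-x^\top\Xi Lx}{x^\top L^\top\Xi Lx}.
\end{equation}
\textup{(ii)} $V$ is nonincreasing, $V(t)\le e^{-2(1-\gamma)\alpha t}V(0)$, and $x_i(t)\to\xi^\top x(0)$ for all $i$.

\noindent\textup{(iii)} $V(t)\le\eps^2V(0)$ for all $t\ge t_N$, provided that
\[
N>\exp\big((75+3\ln(1/\gamma))\sqrt S\big)\ln(e/\eps).
\]
\end{theorem}

\begin{proof}
We may assume $V(0)>0$. At an event, write $X_l=\|\Pi_l\tilde x\|$ and $Y_l=\|\Pi_ly\|$. Both are nondecreasing in $l$. Since $\Pi_l\tilde x=\Pi_lB\Pi_ly$, we have $X_l\le\beta_lY_l$. A prime denotes the value at the next event.

(1) Consider an event of level $j$, and let $l\ge j$. Split $v=\Pi_ly$ as $v_1+v_2$, with $v_1=\Pi_{j-1}y$ and $v_2\in\ker\Pi_{j-1}$. By \eqref{rule}, $\|v_1\|\le Y_l/4$, and so $\|v_2\|\ge3Y_l/4$. By \eqref{ladder}, $\langle Zv_1,v_1\rangle\le s_j\|v_1\|^2$ and $\langle Zv_2,v_2\rangle\ge s_j\|v_2\|^2$. The triangle inequality for the norm $\|Z^{1/2}\cdot\|$ gives
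\begin{equation}\label{diss}
\langle\Pi_l\tilde x,\Pi_ly\rangle=\langle Zv,v\rangle\ge\tfrac14s_jY_l^2,\qquad l\ge j.
\end{equation}
Until the next event, the centered state is $\tilde x-\sigma y$, where $\sigma=2d(t-t_k)\in[0,\gamma s_j/4]$.

Taking $l=n$ in \eqref{diss} gives $H(\tilde x)\ge s_j\|y\|^2/4$. Since $s_j\ge1$, this proves (i). It also gives
\[
\dot V=-2d\big(H(\tilde x)-\sigma\|y\|^2\big)\le-2d(1-\gamma)H(\tilde x)\le-2(1-\gamma)\alpha V(t_k).
\]
In particular $V(t)\le V(t_k)$, and (ii) follows.

For general $l\ge j$, expanding the square and using \eqref{diss} gives $X_l'^2\le X_l^2-\gamma s_j^2Y_l^2/16$. Hence
\begin{equation}\label{prog}
X_l'\le X_l\quad(l\ge j),\qquad X_j'\le e^{-\delta_j}X_j,\qquad\text{where }\delta_j=\frac{\gamma s_j^2}{32\beta_j^2}.
\end{equation}

(2) The quantities $X_l$ with $l<j$ may grow. To account for this, we introduce one potential for each level:
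\[
\Phi_j=\max_{l\ge j}w_{jl}X_l,\qquad w_{jj}=1,\qquad w_{jl}=4^{j-l-2}s_j/\beta_l\quad(l>j).
\]
All weights are at most $1$, so $w_{jn}X_n\le\Phi_j\le X_n$. There are three cases.

At an event of level less than $j$, \eqref{prog} gives $\Phi_j'\le\Phi_j$.

At an event of level $j$, maximality in \eqref{rule} gives $Y_j\ge4^{j-l}Y_l$ for $l>j$, and \eqref{diss} gives $X_j\ge s_jY_j/4$. Together with $Y_l\ge X_l/\beta_l$, this yields $w_{jl}X_l\le X_j/4$. Thus $\Phi_j=X_j$, and $\Phi_j'\le\max\{e^{-\delta_j},1/4\}X_j=e^{-\delta_j}\Phi_j$.

At an event of level $l>j$, the terms of $\Phi_j$ with index at least $l$ do not increase. The other terms are afterwards at most $X_l'\le X_l\le\Phi_j/w_{jl}$. Thus $\Phi_j'\le\Phi_j/w_{jl}$.

Now suppose that $V(t_N)>\eps^2V(0)$, and let $N_j$ be the number of events of level $j$ among $t_0,\dots,t_{N-1}$. Then $\Phi_j(t_N)\ge\eps w_{jn}\Phi_j(0)>0$, so
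\begin{equation}\label{count}
\delta_jN_j\le\ln\frac1\eps+\ln\frac1{w_{jn}}+\sum_{l>j}N_l\ln\frac1{w_{jl}}.
\end{equation}

(3) It remains to solve \eqref{count}. For $l>j$ we have $(l-j+2)\ln4\le3(l-j+1)\ln2$. Since $s_j\ge\beta_{j-1}$ and $\theta_i\ge4\ln2>2$, it follows that
\[
\ln(1/w_{jl})\le\theta_j+\cdots+\theta_l\le\theta_j\cdots\theta_l,\qquad l\ge j.
\]
Put $\Lambda=\ln(e/\eps)$ and $U_j=\prod_{i=j}^n(2\theta_i^2/\delta_i)$, with $U_{n+1}=1$. Note that $\theta_iU_{i+1}\le U_i/2$. We claim that $\theta_jN_j\le\Lambda U_j$. If this holds for all larger indices, then \eqref{count} gives
\[
\delta_jN_j\le\Lambda\theta_j\sum_{l=j+1}^{n+1}U_l\prod_{i=j+1}^{l-1}\theta_i\le2\Lambda\theta_jU_{j+1},
\]
which is the claim for $j$. Summing over $j$, we obtain $N\le\Lambda U_1$. By Lemma~\ref{levels},
\[
U_1=\Big(\frac{64}\gamma\Big)^n\prod_j\theta_j^2\prod_j\Big(\frac{\beta_j}{s_j}\Big)^2\le\exp\big((75+3\ln(1/\gamma))\sqrt S\big).
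\]
As $V$ is nonincreasing, this proves (iii).
\end{proof}

\begin{remark}\label{oscrem}
If all links have weight at least $1$, Lemma~\ref{tree} gives $\xi_i\ge e^{-S}$ for all $i$. Then $\|\tilde x\|\le\osc x\le2e^{S/2}\|\tilde x\|$. So for $\gamma=1/2$, say, rule \eqref{rule} reaches and keeps $\eps$-consensus after $e^{O(\sqrt S)}\ln(1/\eps)$ events. The upper bound in \eqref{ylc} is exactly the condition of \cite[Theorem~6]{YLC}.
\end{remark}

\subsection{Asymmetric and reducible topology}
When $L$ is reducible, $\xi$ has zero entries and $V$ no longer measures the disagreement of all agents. We therefore extract a fixed list of inter-event times from Theorem~\ref{upper} and pass to a limit.

\begin{theorem}\label{red}
There is an absolute constant $C$ such that every $\mathcal G\in\mathfrak G(m,d)$ admits a periodic sequence of inter-event times $h_k\ge1/(32d)$, depending only on $\mathcal G$, with the following property. For every initial state, $x_i(t)\to\xi^\top x(0)$ for all $i$. Moreover, for every $\eps\in(0,1/2]$,
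\[
\osc x(t)\le\eps\osc x(0)\qquad\text{whenever }t\ge t_N\text{ and }N\ge e^{C\sqrt S}\ln(1/\eps).
\]
\end{theorem}

\begin{proof}
(1) Let $\lambda_1,\dots,\lambda_{m-1}$ be the nonzero eigenvalues of $-L$. Add $\eta\in(0,d/m]$ to every $a_{ij}$ with $i\ne j$. The new graph is strongly connected and lies in $\mathfrak G(m,2d)$, and $m\ln(4d)\le2S$. Its Laplacian is $L_\eta=L+\eta(\one\one^\top-mI)$, so the nonzero eigenvalues of $-L_\eta$ are $\lambda_l+\eta m$. In the space $\mathcal X$ of the new graph, choose unit vectors $w_l$ with $\langle-L_\eta f,w_l\rangle=(\lambda_l+\eta m)\langle f,w_l\rangle$ for all $f\in\mathcal X$.

There is a real unit vector $x\in\mathcal X$ with $|\langle x,w_l\rangle|\ge1/(8m^2)$ for all $l$. To see this, let $g$ be a standard Gaussian among the real vectors of $\mathcal X$. The real or imaginary part of $w_l$ has norm at least $1/\sqrt2$, so $|\langle g,w_l\rangle|<1/(4m)$ has probability less than $1/(2m)$. Also, $\|g\|>2\sqrt m$ has probability at most $1/4$. With positive probability none of these events occurs, and we take $x=g/\|g\|$.

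Apply Theorem~\ref{upper} to this $x$, with $\gamma=1/2$ and accuracy $1/(16m^2)$. We obtain a polynomial $\pi_\eta$ of the form \eqref{poly} with $|\pi_\eta(\lambda_l+\eta m)|\le1/2$ for all $l$. Its degree $N_*=e^{O(\sqrt S)}$ can be taken independent of $\eta$, and its parameters $h_k$ lie in $[1/(32d),e^{2S}]$. Let $\eta\to0$ along a subsequence on which they converge. The limit $\pi$ satisfies $|\pi(\lambda_l)|\le1/2$ for all $l$. We repeat its $N_*$ inter-event times cyclically.

(2) Give $\C^m/\C\one$ the Euclidean quotient norm. On real vectors it lies between $\osc/\sqrt2$ and $\sqrt m\,\osc/2$. The evolution over a cycle, or over any part of one, has norm at most $\Gamma=(1+2dme^{2S})^{N_*}$.

In Schur form, $\pi(-L)$ acts on the quotient as a diagonal matrix of norm at most $1/2$ plus a strictly triangular matrix of norm at most $2\Gamma$. A product containing $m-1$ strictly triangular factors vanishes. Therefore
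\[
\|\pi(-L)^r\|\le\sum_{i<m}\binom ri(2\Gamma)^i2^{i-r}\le(8\Gamma)^m(3/4)^r.
\]
So $\osc x(t)\le\sqrt m\,\Gamma(8\Gamma)^m(3/4)^r\osc x(0)$ at all times after $r$ cycles. Since $\ln\Gamma=O(N_*S)$, it suffices to take $r=O(mN_*S+\ln(1/\eps))$. This amounts to $e^{O(\sqrt S)}\ln(1/\eps)$ events. The limit is $\xi^\top x(0)$ because this quantity is conserved.
\end{proof}

Unlike Theorem~\ref{upper}, Theorem~\ref{red} does not exclude large transients. Combining it with Theorem~\ref{lower} gives the main result.

\begin{corollary}
Let $m$ be sufficiently large, $3\le d\le m$ and $0<\eps\le1/2$. Among unweighted digraphs on $m$ agents with a spanning tree and in-degrees at most $d$, the worst-case number of events that the best graph-dependent rule needs for $\eps$-consensus is
\[
\exp\big(\Theta(\sqrt{m\log d})\big)\log(1/\eps).
\]
The same holds among strongly connected graphs. Without a degree restriction, the number is $\exp(\Theta(\sqrt{m\log m}))\log(1/\eps)$.
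\end{corollary}

\section{Examples}
Two examples compare rule \eqref{rule} with earlier rules. Both are treated analytically.

\medskip\noindent{\bf Firstly}, take nine agents indexed by $(a,b)\in\mathbb Z_3^2$. Agent $(a,b)$ listens to $(a+1,b)$ with weight $W\ge15$ and to $(a,b+1)$ with weight $1$, so $d=W+1$. Here $\xi$ is uniform, and $-L$ is normal with eigenvalues $W(1-\omega^a)+(1-\omega^b)$, where $\omega=e^{2\pi\mathrm i/3}$. The cuts are $8,2,0$, and
\[
s_1=1,\qquad\beta_1\le16,\qquad s_2=d,\qquad\beta_2\le6d.
\]
The projection $\Pi_1$ subtracts the mean over each heavy triangle. Rule \eqref{rule} waits $\gamma/8$ if $\|\Pi_1Lx\|\le\|Lx\|/4$, and $\gamma/(8d)$ otherwise. For fixed $\gamma$, \eqref{count} shows that it uses $O(\log W\log(1/\eps))$ events. A constant period must be below $1/d$ to stabilize the eigenvalue $d(1-\omega)$. It then needs $\Omega(W\log(1/\eps))$ events for the eigenvalue $1-\omega$.

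\medskip\noindent{\bf Secondly}, we show that the jump in \eqref{rule} cannot be smoothed away. Call a rule $t_{k+1}=t_k+h(x(t_k))$ \emph{regular} if, on the non-consensus states, $h$ is positive and continuous, $h(cx)=h(x)$ for $c>0$, and $h$ is invariant under the automorphisms of $\mathcal G$. Rule \eqref{rule} has all these properties except continuity.

\begin{proposition}\label{cont}
For all sufficiently large $m$ and $3\le d\le m$, there is a strongly connected unweighted graph in $\mathfrak G(m,d)$ on which every regular rule needs at least $\frac1{12}\lfloor d\rfloor^{m/5}\ln(1/\eps)$ events for $\eps$-consensus from some initial state.
\end{proposition}

\begin{proof}
Take one block with $p=2$, $\ell=\lfloor m/4\rfloor$ and $d_i=\lfloor\min\{d,m/8\}\rfloor$ for $i<\ell$. It has at most $3m/4$ agents, and $D\ge\lfloor d\rfloor^{m/5}$ for large $m$. Add two twins, each listening only to the hub. Arrange the remaining agents in a path whose first agent is the exit of the block and whose last agent listens to both twins.

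Lemma~\ref{block} gives a real eigenvector $f$ with eigenvalue $0<\lambda\le4/D$. The vector $g$ that equals $1$ and $-1$ on the twins and $0$ elsewhere satisfies $-Lg=g$. Exchanging the twins is an automorphism that fixes $f$ and sends $g$ to $-g$. Put
\[
h_*=\frac2{1+\lambda},\qquad\rho=1-h_*\lambda=h_*-1\ge e^{-3\lambda}.
\]
If $h(f)<h_*$, start from $f$. If $h(g)>h_*$, start from $g$. Otherwise, by continuity, $h(x)=h_*$ for some $x=(1-c)f+cg$ with $c\in[0,1]$. In that case start from $x$, whose successor is $\rho((1-c)f-cg)$.

In all three cases, one step exchanges the twins and multiplies the state by a factor at least $\rho$. By regularity, the same step is repeated forever. Hence $\osc x(t_N)\ge e^{-12N/D}\osc x(0)$, and the claim follows.
\end{proof}

\begin{remark}\label{theirs}
The periodic rule of \cite[Theorem~9]{YLC} is regular. So is the rule of \cite[Theorem~6]{YLC} taken with equality, whose inter-event time is the right side of \eqref{ylc}. So is the rule of \cite[Theorems~1 and~5]{YLC}. Indeed, its inter-event time is the first positive root of a polynomial of degree at most two that is negative at $0$ and positive at the time minimizing $V$. That root is simple, and so depends continuously on the state.

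For the second of these rules, the order of the exponent in Proposition~\ref{cont} is exact. Since $H(\tilde x)\ge\|y\|^2\ge e^{-4S}\|\tilde x\|^2$, each of its steps multiplies $V$ by at most $1-\gamma e^{-4S}$. For fixed $\gamma$, its worst case is thus $d^{\Theta(m)}\log(1/\eps)$.
\end{remark}

\section{Conclusion}
For large unweighted digraphs with a spanning tree and degree bound $3\le d\le m$, the optimal worst-case number of centralized events is $\exp(\Theta(\sqrt{m\log d}))\log(1/\eps)$. The exponential cost of regular rules can therefore be reduced to a subexponential one, but no choice of triggering times makes it polynomial. On strongly connected graphs, the reduction keeps a monotone Lyapunov function, a positive minimum inter-event time and exponential convergence in physical time.

The constants in our exponents are far apart and have not been optimized, and our rules use the whole Laplacian. It remains open to find the sharp constant, to control the transients on reducible graphs, and to determine the corresponding count when agents trigger separately.

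\end{document}
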